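# A SHORT PROOF OF THE CONVERGENCE RATE OF GREEDY VARIABLE SELECTION FOR HIGH-DIMENSIONAL COX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Lin, Cheng and Ing (2023) on the uniform convergence rate of the Chebyshev greedy algorithm (CGA) in high-dimensional Cox models. The proof applies the Frank–Wolfe recursion to the partial likelihood itself, and then passes to the population loss through one elementary uniform bound. It uses none of the eigenvalue, correlation, signal strength, or dimension growth conditions of the original theorem, and it places no limit on the number of iterations. The rate of the greedier variant of the CGA (gCGA) and its sure screening property follow in a few lines.

*Key words and phrases:* Chebyshev greedy algorithm, Cox model, Frank–Wolfe algorithm, sure screening, weak sparsity.

## 1. Introduction

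Genomic studies of survival often record far more candidate variables, $p=p_n$, than patients, $n$. Greedy algorithms suit such data because they fit only a short sequence of small models. Their analysis is delicate, however, since each model in the sequence is chosen using the same data to which it is then fitted.

For linear models, Bühlmann (2006) and Ing and Lai (2011) handle this difficulty by relating the sample path to a greedy algorithm for the population loss. For Cox models, Hong, Zheng and Li (2019) study forward regression (FR), and Lin, Cheng and Ing (2023), hereafter LCI, study the less costly Chebyshev greedy algorithm (CGA) of Temlyakov (2015). The main theorem of LCI, their Theorem 1, states that the excess loss after $k$ iterations is $O_p(k^{-1}+kn^{-1}\log p)$, uniformly over $k$ up to a multiple of $(n/\log p)^{1/2}$. They obtain the two terms separately, as the approximation error of the selected model and the estimation error within it.

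We show that neither error needs to be analyzed separately. First, the CGA of LCI refits its coefficients within an $l_1$-ball. Each iteration therefore does at least as well as a step of the algorithm of Frank and Wolfe (1956), and the *sample* excess loss is $O(k^{-1})$ for every data set. Second,

$$
k^{-1}+kn^{-1}\log p\ \ge\ 2(n^{-1}\log p)^{1/2}\qquad\text{for every }k\ge 1. \tag{1.1}
$$

Thus it suffices to compare the sample and population losses once, over the whole ball, to within $(n^{-1}\log p)^{1/2}$. That comparison does not involve the selected models.

The ingredients come from earlier work. The Frank–Wolfe recursion is classical; see Shalev-Shwartz, Srebro and Zhang (2010) and Jaggi (2013), and see Locatello et al. (2017) for its relation to matching pursuit. The closest statistical result is Theorem 1 of Sancetta (2016). For $l_1$-constrained greedy and Frank–Wolfe algorithms in least squares, it pairs an optimization error with an estimation error that is free of $k$. Our uniform bound applies, to each term of the exponential series, the coefficientwise bound that Greenshtein and Ritov (2004) use for quadratic forms. Our contribution is to show that these devices give the theorem of LCI in full, although the partial likelihood is not a sum of independent terms.

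Section 2 states the theorem and compares the two proofs. Section 3 treats the gCGA, and Section 4 concludes. Complete proofs are in the Supplementary Material, which follows Section 4.

Throughout, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms, $e_j$ is the $j$th coordinate vector, $\operatorname{supp}(u)=\{j:u_j\neq0\}$, and $\nabla_j$ is the partial derivative with respect to $\beta_j$. We take $p\ge2$ and write $r_n=(n^{-1}\log p)^{1/2}$.

## 2. The CGA in High-Dimensional Cox Models

### 2.1. Preliminaries

Let $T$ be a failure time with hazard $\lambda_0(t)\exp(Z'\beta^*)$ given $Z\in\mathbb R^p$, and let $C$ be a censoring time that is independent of $T$ given $Z$. Put

$$
X=\min(T,C),\quad \delta=I(T\le C),\quad Y(t)=I(X\ge t),\quad N(t)=I(X\le t,\delta=1).
$$

The data are $n$ independent copies of $(Z,X,\delta)$, indexed by $i$. Define

$$
S(\beta,t)=\frac1n\sum_{i=1}^nY_i(t)e^{Z_i'\beta},\quad s(\beta,t)=ES(\beta,t),\quad \bar N(t)=\frac1n\sum_{i=1}^nN_i(t),\quad F(t)=E\bar N(t).
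$$

For a fixed $\tau>0$, the negative log-partial likelihood and its population version are

$$
\begin{aligned}
l_n(\beta)&=-\frac1n\sum_{i=1}^nN_i(\tau)Z_i'\beta+\int_0^\tau\log S(\beta,t)\,d\bar N(t),\\
l(\beta)&=-E\{N(\tau)Z'\beta\}+\int_0^\tau\log s(\beta,t)\,dF(t).
\end{aligned}
$$

Because $N(t)$ has intensity $Y(t)e^{Z'\beta^*}\lambda_0(t)$, we have $dF(t)=s(\beta^*,t)\lambda_0(t)\,dt$ and $E\{N(\tau)Z\}=\int_0^\tau\nabla s(\beta^*,t)\lambda_0(t)\,dt$. Hence $l$ is the population loss of LCI, and $\nabla l(\beta^*)=0$.

As in LCI, the parameter space is $\mathcal B=\{\beta:\|\beta\|_1\le b_0\}$. For $J\subseteq\{1,\ldots,p\}$, let $\hat\beta_J$ and $\beta_J$ be any minimizers of $l_n$ and $l$, respectively, over the compact set $\{\beta\in\mathcal B:\operatorname{supp}(\beta)\subseteq J\}$. LCI write $\operatorname{supp}(\beta)=J$; by continuity, a minimizer in their sense is also one in ours.

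The CGA starts from $\hat J_0=\emptyset$ and sets

$$
\hat J_{k+1}=\hat J_k\cup\{\hat j_{k+1}\},\qquad \hat j_{k+1}\in\operatorname*{argmax}_{j\notin\hat J_k}|\nabla_jl_n(\hat\beta_{\hat J_k})|. \tag{2.1}
$$

Ties are broken arbitrarily, and the path stays constant once all variables have entered.

### 2.2. Convergence analysis

We need three conditions, in which $b_0$, $\eta$, and $\rho$ are positive constants that do not depend on $n$.

(A1) $\|\beta^*\|_1\le b_0$.

(A2) $\|Z\|_\infty\le\eta$ almost surely.

(A3) $P(Y(\tau)=1)\ge\rho$.

Condition (A1) follows from the first part of (C1) in LCI, and (A2) and (A3) follow from their (C2) and (C3). Their remaining hypotheses are not used. These are the requirement that the submodel minimizers $\beta_J$ be interior points (the second part of (C1)), the growth condition (C4), the minimum eigenvalue condition (C5), and either the correlation condition (C6) or the signal strength condition (C7).

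**Theorem 1.** *Assume* (A1)–(A3), *and let $\Delta_n=\sup_{\beta\in\mathcal B}|l_n(\beta)-l(\beta)|$. Then $\Delta_n=O_p(r_n)$ and, almost surely,*

$$
0\le l(\hat\beta_{\hat J_k})-l(\beta^*)\le\frac{8\eta^2b_0^2}{k+1}+2\Delta_n\qquad\text{for all }k\ge1. \tag{2.2}
$$

*Consequently,*

$$
\sup_{k\ge1}\frac{l(\hat\beta_{\hat J_k})-l(\beta^*)}{k^{-1}+kn^{-1}\log p}=O_p(1). \tag{2.3}
$$

Restricting (2.3) to $k\le K_n=\bar\delta(n/\log p)^{1/2}$ gives Theorem 1 of LCI, under either of its alternative hypotheses and for every $\bar\delta>0$. Since $l(\beta_J)\le l(\hat\beta_J)$, (2.2) also yields their approximation bound,

$$
\max_{1\le k\le K_n}k\{l(\beta_{\hat J_k})-l(\beta^*)\}\le8\eta^2b_0^2+2\bar\delta\Delta_n/r_n=O_p(1).
$$

Moreover, (2.2) shows that the excess loss remains $O_p(r_n)$ however long the algorithm runs beyond $K_n$.

The only earlier proof known to us is that of LCI, and our comparison rests on the account of it in their article rather than on its online supplement. That proof establishes two uniform bounds along the random path, their (2.7) and (2.8). Their analysis uses uniqueness and stationarity of the $\beta_J$, together with concentration inequalities for $S$ and its first two derivatives in $\beta$. The proof in Section S1 never compares $\hat\beta_J$ with $\beta_J$, nor a sample gradient or Hessian with its population version. It has no separate cases for (C6) and (C7), and it allows $\hat\beta_J$ to be nonunique or to lie on the boundary of $\mathcal B$.

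## 3. The Greedier Variant and Sure Screening

Fix $\xi\in[0,1]$. The gCGA of LCI starts from $\tilde J_0=\emptyset$. It obtains $\tilde J_{k+1}$ by adding to $\tilde J_k$ an index that minimizes $l_n(\hat\beta_{\tilde J_k\cup\{j\}})$ over

$$
\tilde{\mathcal M}_k=\{j\notin\tilde J_k:|\nabla_jl_n(\hat\beta_{\tilde J_k})|\ge\xi\|\nabla l_n(\hat\beta_{\tilde J_k})\|_\infty\}.
$$

If this set is empty, any one index, or none, may be added. The choice $\xi=0$ gives FR.

**Corollary 1.** *Assume* (A1)–(A3). *For every $\xi\in[0,1]$,* (2.2) *and* (2.3) *hold with $\tilde J_k$ in place of $\hat J_k$.*

To recover $\mathcal N=\operatorname{supp}(\beta^*)$, we add the following condition, which combines (C4) and (C7) of LCI.

(A4) There are constants $0\le\kappa<1$, $0\le\theta<(1-\kappa)/4$, and $C_0,\bar D>0$ such that $\log p=O(n^\kappa)$, and $\max_{j\in\mathcal N\setminus J}|\nabla_jl(\beta_J)|>C_0n^{-\theta}$ whenever $|J|\le\lceil\bar D/r_n\rceil$ and $\mathcal N\not\subseteq J$.

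**Theorem 2.** *Assume* (A1)–(A4), *and let $C_1=32\eta^4b_0^2/C_0^2$. For every $\xi\in[0,1]$ and all integers $K_n\ge\lceil C_1n^{2\theta}\rceil$,*

$$
\lim_{n\to\infty}P(\mathcal N\subseteq\tilde J_{K_n})=1.
$$

These two statements contain Corollary 1 and Theorem 2 of LCI, again without an eigenvalue condition.

## 4. Conclusion

The convergence theorem of LCI follows from a deterministic recursion, one uniform bound, and inequality (1.1). The argument relies on the $l_1$-constraint that is part of their definition of $\hat\beta_J$. It works at the scale $r_n$, which is all that the theorem requires. It does not give estimates at the finer scale $r_n^2$, so we make no claim about their intermediate bound (2.8) or their separate Theorem 3 on selection by an information criterion.

## Supplementary Material

### S1. Proof of Theorem 1

Put $R=\eta b_0$, so that $|Z'\beta|\le R$ on $\mathcal B$. For a function $f$ of one observation, let $(P_n-P)f$ denote its sample mean minus its expectation. We quote two classical inequalities.

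*Hoeffding's maximal inequality* (Boucheron, Lugosi and Massart (2013), Lemma 2.2 and Section 2.5). If $|f_1|,\ldots,|f_q|\le c$, then $E\max_{j\le q}|(P_n-P)f_j|\le c\{2\log(2q)/n\}^{1/2}$.

*The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* (Massart (1990)). If $G_n$ is the empirical distribution function of $n$ independent variables with distribution function $G$, then $P(\sup_t|G_n(t)-G(t)|>x)\le2e^{-2nx^2}$ for all $x>0$.

We first record the curvature of the two losses. At each jump time $t$ of $\bar N$, the quantity $v'\{\nabla^2\log S(\beta,t)\}v$ is the variance of $Z_i'v$ when $i$ is drawn with probability proportional to $Y_i(t)e^{Z_i'\beta}$. It therefore lies in $[0,\eta^2\|v\|_1^2]$. The same holds for $\log s(\beta,t)$, $t\le\tau$, with the population law reweighted by $Y(t)e^{Z'\beta}$. Since $d\bar N$ and $dF$ have mass at most one, Taylor's formula gives, for $f\in\{l_n,l\}$ and all $\beta,v\in\mathbb R^p$,

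$$
0\le f(\beta+v)-f(\beta)-\nabla f(\beta)'v\le\tfrac12\eta^2\|v\|_1^2. \tag{S.1}
$$

In particular, because $\nabla l(\beta^*)=0$, the point $\beta^*$ minimizes $l$ over $\mathbb R^p$.

The first lemma is the Frank–Wolfe recursion.

**Lemma 1.** *Assume* (A1) *and* (A2). *Let $J_0,J_1,\ldots$ be index sets such that, for each $k\ge0$, some $j\in\{1,\ldots,p\}$ satisfies*

$$
|\nabla_jl_n(\hat\beta_{J_k})|=\|\nabla l_n(\hat\beta_{J_k})\|_\infty\quad\text{and}\quad l_n(\hat\beta_{J_{k+1}})\le l_n(\hat\beta_{J_k\cup\{j\}}). \tag{S.2}
$$

*Then $h_k:=l_n(\hat\beta_{J_k})-l_n(\beta^*)\le8R^2/(k+1)$ for all $k\ge1$.*

**Proof.** Let $b=\hat\beta_{J_k}$, $g=\nabla l_n(b)$, and $u=-b_0\operatorname{sign}(g_j)e_j$, with $j$ as in (S.2). Then $g'u=-b_0\|g\|_\infty\le g'\beta^*$, so the lower bound in (S.1) gives

$$
g'(u-b)\le g'(\beta^*-b)\le-h_k.
$$

For $\gamma\in[0,1]$, the point $b+\gamma(u-b)$ lies in $\mathcal B$ and has support in $J_k\cup\{j\}$. By (S.2), the upper bound in (S.1), and $\|u-b\|_1\le2b_0$,

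$$
h_{k+1}\le l_n(b+\gamma(u-b))-l_n(\beta^*)\le(1-\gamma)h_k+2R^2\gamma^2.
$$

Taking $\gamma=2/(k+2)$ yields $(k+1)(k+2)h_{k+1}\le k(k+1)h_k+8R^2$ for all $k\ge0$. Summing gives $k(k+1)h_k\le8R^2k$. ∎

**Lemma 2.** *Assume* (A2) *and* (A3). *Then $\Delta_n=O_p(r_n)$.*

**Proof.** Let $W$ be a function of one observation with $|W|\le1$, and let $m\ge0$ be an integer. For $\beta\in\mathcal B$, $W(Z'\beta)^m$ is a linear combination of the $p^m$ functions $WZ_{j_1}\cdots Z_{j_m}$, where the subscripts here denote coordinates of $Z$. Each of these is bounded by $\eta^m$, and the absolute values of the coefficients sum to $\|\beta\|_1^m\le b_0^m$. Hoeffding's maximal inequality and $p\ge2$ give

$$
E\sup_{\beta\in\mathcal B}|(P_n-P)\{W(Z'\beta)^m\}|\le R^m\left\{\frac{2\log(2p^m)}{n}\right\}^{1/2}\le(m+2)R^mr_n. \tag{S.3}
$$

Take $W=Y(t)$, divide by $m!$, and sum over $m$. For each fixed $t$, this gives

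$$
E\sup_{\beta\in\mathcal B}|S(\beta,t)-s(\beta,t)|\le(R+2)e^Rr_n. \tag{S.4}
$$

By Chebyshev's inequality, the event $\{n^{-1}\sum_iY_i(\tau)\ge\rho/2\}$ has probability at least $1-1/(n\rho^2)$, so we may work on this event. There, $S(\beta,t)$ and $s(\beta,t)$ lie in $[a,1/a]$ for all $\beta\in\mathcal B$ and $t\le\tau$, where $a=\rho e^{-R}/2$. Write

$$
\begin{aligned}
l_n(\beta)-l(\beta)={}&-(P_n-P)\{N(\tau)Z'\beta\}\\
&+\int_0^\tau\{\log S(\beta,t)-\log s(\beta,t)\}\,dF(t)\\
&+\int_0^\tau\log S(\beta,t)\,d(\bar N-F)(t).
\end{aligned}
$$

We bound each term uniformly over $\beta\in\mathcal B$.

The first term is $O_p(r_n)$, by (S.3) with $m=1$ and $W=N(\tau)$.

The second term is at most $a^{-1}\int_0^\tau\sup_{\beta\in\mathcal B}|S(\beta,t)-s(\beta,t)|\,dF(t)$ in absolute value. Since $F$ is nonrandom, Fubini's theorem and (S.4) show that this bound has expectation at most $a^{-1}(R+2)e^Rr_n$. It is therefore $O_p(r_n)$.

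In the third term, $t\mapsto\log S(\beta,t)$ is a nonincreasing, left-continuous step function, bounded in absolute value by $\log(1/a)$. On $[0,\tau]$ it therefore equals $\log S(\beta,\tau)+\sum_xc_xI(t\le x)$, a finite sum over its jump points $x<\tau$, with $c_x\ge0$ and $\sum_xc_x\le2\log(1/a)$. Hence the third term is at most

$$
3\log(1/a)\sup_{t\le\tau}|\bar N(t)-F(t)|
$$

in absolute value. On $[0,\tau]$, $\bar N$ is the empirical distribution function of the variables $X_i+(1-\delta_i)(\tau+1)$. By the DKW inequality, this bound is $O_p(n^{-1/2})$, and hence $O_p(r_n)$. ∎

**Proof of Theorem 1.** The largest absolute coordinate of $\nabla l_n(\hat\beta_{\hat J_k})$ is attained either in $\hat J_k$ or, by (2.1), at $\hat j_{k+1}$. In both cases it is attained at some $j$ with $\hat J_k\cup\{j\}\subseteq\hat J_{k+1}$, so (S.2) holds. Since $\hat\beta_{\hat J_k}$ and $\beta^*$ belong to $\mathcal B$, Lemma 1 gives

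$$
0\le l(\hat\beta_{\hat J_k})-l(\beta^*)\le l_n(\hat\beta_{\hat J_k})-l_n(\beta^*)+2\Delta_n\le\frac{8R^2}{k+1}+2\Delta_n,
$$

which is (2.2). The denominator in (2.3) is at least $k^{-1}$ and, by (1.1), at least $2r_n$. The supremum in (2.3) is thus at most $8R^2+\Delta_n/r_n$, which is $O_p(1)$ by Lemma 2. ∎

### S2. Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** Let $j$ maximize $|\nabla_jl_n(\hat\beta_{\tilde J_k})|$ over all coordinates. If $j\in\tilde J_k$, then (S.2) holds because the models are nested. Otherwise $j\in\tilde{\mathcal M}_k$, and (S.2) holds by the choice of $\tilde J_{k+1}$. The rest of the proof of Theorem 1 is unchanged. ∎

**Proof of Theorem 2.** Let $k=\lceil C_1n^{2\theta}\rceil$, $J=\tilde J_k$, and $d_n=C_0^2n^{-2\theta}/(4\eta^2)$, so that $8R^2/(k+1)\le d_n$. By (A4), $n^{2\theta}r_n\to0$. Hence $\Delta_n=o_p(d_n)$, and $|J|\le k\le\bar D/r_n$ for large $n$.

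Suppose that $\mathcal N\not\subseteq J$. Then (A4) provides an index $j$ with $|\nabla_jl(\beta_J)|>C_0n^{-\theta}$. Apply (S.1) with $v=-\eta^{-2}\nabla_jl(\beta_J)e_j$, and then Corollary 1, to obtain

$$
l(\beta^*)\le l(\beta_J+v)\le l(\beta_J)-2d_n\le l(\hat\beta_J)-2d_n\le l(\beta^*)-d_n+2\Delta_n.
$$

Thus, for large $n$, $P(\mathcal N\not\subseteq\tilde J_k)\le P(2\Delta_n\ge d_n)$, which tends to zero. Since $\tilde J_k\subseteq\tilde J_{K_n}$, the result follows. ∎
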